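# Optimal Updates and Queries in Probabilistic Polytrees

Claude

*Autonomous unpublished manuscript*

## Abstract

A singly connected Bayesian network with $N$ variables can absorb evidence and report marginals in time logarithmic in $N$. If each variable has $k$ values and at most $p$ parents, the algorithm of Delcher, Grove, Kasif and Pearl takes $O(k^{p+3}\log N)$ time per update and $O(k^{p+2}\log N)$ per query. For $p\ge2$ we reduce these bounds to $O(k^{p+1}\log N)$ and $O(k^3\log N)$. For $p\ge3$ we save a further factor of $\log k$ on queries, and for causal trees we reduce the query time to $O(k^2\log N/\log k)$. We prove unconditional lower bounds for exact arithmetic algorithms with likelihood evidence. For fixed $p$ and $k\ge16$, they match all of these bounds in $k$ and $N$ simultaneously, even with unlimited preprocessing. Finally, we show that finite precision and additional preprocessing make both operations polynomial, rather than exponential, in $p$.

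## 1. Introduction

A probabilistic network that monitors a changing system is consulted many times. Its structure stays fixed while sensor readings arrive and are revised, and after each change only a few of its variables are of interest. It therefore pays to preprocess the network for two operations.

1. UPDATE: Replace the likelihood vector that records the evidence about one variable.
2. QUERY: Return the distribution of one variable given all current evidence.

An observed value is a likelihood vector with a single nonzero entry, and absence of evidence is the all-ones vector $\mathbf 1$. We assume that the evidence has positive probability. Throughout, the network is a polytree with $N$ variables, each having $k\ge2$ values and at most $p$ parents. The case $p=1$ is that of causal trees.

With the propagation algorithm of Pearl (1988), one of the two operations takes time linear in $N$. Delcher, Grove, Kasif and Pearl (1996) made both logarithmic by contracting the tree. Acar, Ihler, Mettu and Sümer (2007, 2008) also allowed structural changes. Their bound for a factor tree of degree $\Delta$ is $O(\Delta k^{\Delta+2}\log N)$ expected time per operation, and a variable with $p$ parents forces $\Delta\ge p+1$. Sümer et al. (2011) treat general graphs, at a cost exponential in their width.

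The factor in front of $\log N$ can easily exceed $\log N$ itself. In this paper we reduce that factor and determine how far it can be reduced. The table gives the bounds up to constant factors, for $N\ge k$ and any small fixed $\varepsilon>0$.

| | Update, Delcher et al. | Query, Delcher et al. | New update | New query |
|---|---|---|---|---|
| $p=1$ | $k^{9/4+\varepsilon}\log N$ | $k^2\log N$ | $k^{9/4+\varepsilon}\log N$ | $k^2\log N/\log k$ |
| $p=2$ | $k^5\log N$ | $k^4\log N$ | $k^3\log N$ | $k^3\log N$ |
| $p\ge3$ | $k^{p+3}\log N$ | $k^{p+2}\log N$ | $k^{p+1}\log N$ | $k^3\log N/\log k$ |

Delcher et al. state their first update bound with $k^3$ and note that fast matrix multiplication applies. We have inserted the exponent $9/4$ (OpenAI, 2026; Pass, 2026).

Our algorithms are deterministic and the bounds are worst-case. For fixed $p$, $k\ge16$ and large $N\ge k^{2p}$, we prove the following about exact arithmetic algorithms.

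- Each new query bound is optimal, given the update time beside it.
- For $p\ge2$ the new update bound is optimal, even if a query may take $k^{p+1}N^{1-\varepsilon}$ time.

For $p\ge 2$ we also find the best query time for larger update budgets.

The closest earlier lower bounds are of two kinds. Pătraşcu and Demaine (2006) proved logarithmic cell-probe bounds and tight trade-offs for partial sums. Reif and Tate (1997) and Frandsen, Hansen and Miltersen (2001) proved polynomial bounds for dynamic algebraic problems. We need the *product* of a polynomial and a logarithmic bound. We obtain it by showing that the fixed probability tables must in effect be read again at each of logarithmically many time scales.

Section 2 develops the data structure, and Section 3 illustrates it. Section 4 proves the lower bounds. Section 5 shows that the exponential dependence on $p$ can be moved into the preprocessing when answers are needed only to a given precision.

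## 2. Weighted Trees

It is convenient to forget the directions of the arcs. In a *weighted tree*, each edge carries a variable with at most $k$ values. Each node $v$ carries a nonnegative table $\psi_v$, indexed by the values on its incident edges. The weight of an assignment to the edges is the product of the corresponding table entries. The table at a leaf is a vector, and the *belief* at a leaf is the marginal distribution of its edge under the normalized weights.

We convert a polytree to this form as follows. Create a node for each conditional probability table, including the priors. For each variable $X$, create a leaf holding its likelihood vector. Join this leaf, and all tables that mention $X$, to a *copy node*, whose weight is 1 if all its edges agree and 0 otherwise. The belief at the leaf of $X$ is then the posterior distribution of $X$.

Hang the tree from an extra edge, attached to one copy node and carrying the vector $\mathbf 1$, so that every node has an *upper edge*. Then replace each copy node of degree above three by a path of copy nodes of degree three. The result has $O(N)$ nodes and degree at most $\max(3,p+1)$.

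For a node $v$, let $\lambda(v)$ be the vector on its upper edge obtained by multiplying the tables in its subtree and summing out all other edges. Define $\pi(v)$ in the same way from the tables outside the subtree. The belief at a leaf $\ell$ is proportional to the componentwise product $\pi(\ell)*\lambda(\ell)$.

Let $M(k)\ge k^2$ bound the cost of multiplying two $k\times k$ matrices. To treat all cases together, put

$$(s,\tau)=(2,M(k))\ \text{ if }p=1,\qquad (s,\tau)=(3,k^3)\ \text{ if }p\ge2 .$$

### 2.1 Absorbing The Light Subtrees

Following Sleator and Tarjan (1983), call one child with a largest subtree *heavy* and the other children *light*. The nodes split into heavy paths, each ending at a leaf. A path from the root meets $O(\log N)$ of them.

Let $v$ be an internal node with light children $u_1,\dots,u_m$. List its upper edge first and its heavy edge second, and define the matrix

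$$A(v)[a,c]=\sum_{z_1,\dots,z_m}\psi_v(a,c,z_1,\dots,z_m)\prod_i\lambda(u_i)[z_i].$$

For each light child $u_i$, define the three-index array $G_{u_i}[a,c,z_i]$ by the same formula, omitting the sum over $z_i$ and the factor $\lambda(u_i)[z_i]$. For a leaf $\ell$, let $A(\ell)$ be the diagonal matrix with diagonal $\lambda(\ell)$. We write

$$G(\pi,\mu)[z]=\sum_{a,c}G[a,c,z]\,\pi[a]\,\mu[c].$$

These arrays can be computed together. Summing out $z_1,\dots,z_{m-1}$ one at a time gives $G_{u_m}$ in $O(k^{m+2})$ time, because the table shrinks by a factor of $k$ at each stage. Next sum out only $z_m$ from the original table, and repeat with $m-1$ light children. The costs again decrease geometrically, and the last table is $A(v)$.

If $p=1$, only copy nodes have light children. There $A(v)$ is diagonal and $G(\pi,\mu)=\pi*\mu$, so $G$ need not be stored. We have shown:

**Lemma 1:** Given the $\lambda$ vectors of the light children of $v$, the matrix $A(v)$ and all the arrays $G_{u_i}$ can be computed in $O(k^{p+1})$ total time. Evaluating $G(\pi,\mu)$ takes $O(k^s)$ time.

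### 2.2 A Dynamic Data Structure For Weighted Trees

A *segment* $S$ is a run of consecutive nodes on a heavy path. Let $A(S)$ be the product of their matrices, from top to bottom. Let $\pi(S)$ be the $\pi$ vector of its top node. Let $\mu(S)$ be the $\lambda$ vector of the heavy child of its bottom node, or $\mathbf 1$ if that node is a leaf. If $P$ is an entire heavy path with top node $u$, then $\lambda(u)=A(P)\mathbf 1$.

We place a biased search tree over each heavy path, a standard device in dynamic trees and dynamic expression evaluation (Sleator & Tarjan, 1983; Cohen & Tamassia, 1991). Given positive weights $w_1,\dots,w_m$ with sum $W$, one can build in linear time an ordered binary tree whose $i$th leaf has depth at most $\log_2(W/w_i)+O(1)$ (Mehlhorn, 1977). Give each node $v$ the weight $w(v)$ equal to one plus the total size of its light subtrees, and build such a tree on each heavy path. Its nodes are segments.

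Join these trees into one *index tree*: the children of a one-node segment $\{v\}$ are the heavy paths that begin at the light children of $v$. The index tree has $O(N)$ nodes.

Its depth is $O(\log N)$. Indeed, the weights on the heavy path beginning at $u$ sum to the size $|u|$ of the subtree of $u$. Descending from this path to $\{v\}$, and then to the path of a light child $u'$, takes at most

$$\log_2(|u|/w(v))+O(1)\le\log_2(|u|/|u'|)+O(1)$$

edges. These terms telescope over $O(\log N)$ heavy paths.

Each edge of the index tree has a *step*, which maps the pair $(\pi,\mu)$ of the parent to that of the child. Suppose $S$ splits into an upper part $S'$ and a lower part $S''$, and $P$ is the path beginning at a light child $u$ of $v$. The definitions give

$$\begin{aligned}
S\to S':&\quad(\pi,\mu)\mapsto(\pi,\ A(S'')\mu),\\
S\to S'':&\quad(\pi,\mu)\mapsto(A(S')^{\mathrm T}\pi,\ \mu),\\
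\{v\}\to P:&\quad(\pi,\mu)\mapsto(G_u(\pi,\mu),\ \mathbf 1).
\end{aligned}$$

At the root the pair is $(\mathbf 1,\mathbf 1)$. We store all the arrays $A(S)$ and $G_u$. The matrix at an index node, and the steps leaving it, depend only on evidence below it in the index tree.

### 2.3 SHORTCUT Operation

Although the steps are not all linear, their compositions have short descriptions. We claim that every composition has one of the forms

$$\text{(I)}\quad(\pi,\mu)\mapsto(L\pi,\ R\mu),\qquad\qquad\text{(II)}\quad(\pi,\mu)\mapsto(K\cdot G(L\pi,R\mu),\ \rho),$$

where $K,L,R$ are matrices, $\rho$ is a vector and $G$ is one of the arrays $G_u$.

The empty composition has form (I). Appending a step of either of the first two kinds multiplies one of $L,R,K,\rho$ by a matrix. Appending a step of the third kind to (I) gives (II), with $K$ the identity and $\rho=\mathbf 1$. Appending it to (II) replaces $K$ by $EK$ and $\rho$ by $\mathbf 1$, where

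$$E[z,a]=\sum_cG_u[a,c,z]\,\rho[c].$$

The matrix $E$ is diagonal if $p=1$. This proves the claim. We call such a description a *shortcut*.

**Lemma 2:** A shortcut takes $O(k^2)$ additional space. It can be applied in $O(k^s)$ time and extended by one step in $O(\tau)$ time.

Now choose an integer $B$ with $2\le B\le N$. For each index node $x$ define

$$\phi(x)=1+2\sum_{y\text{ a child of }x}\phi(y).$$

A *block* is a maximal connected set of index nodes on which $\lfloor\log_B\phi\rfloor$ is constant.

Since $\phi(\text{root})=\sum_y2^{\mathrm{depth}(y)}=N^{O(1)}$, and $\phi$ decreases downward, a path from the root meets $O(\log_BN)$ blocks. Also, each block has fewer than $2B$ members. To see this, let $x$ be its top node. The values of $\phi$ at distance $i$ below $x$ sum to at most $2^{-i}\phi(x)$. Hence the values in the block sum to at most $2\phi(x)$, and each of them exceeds $\phi(x)/B$.

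For each index node we store the shortcut that leads to it from the top of its block, and a pointer to that top.

### 2.4 Queries And Updates

To answer a query at a leaf $\ell$, follow the pointers upward from $\{\ell\}$ to list the blocks above it. Then descend from the root, using one shortcut within each block and one step between consecutive blocks. This yields $\pi(\ell)$ in $O(k^s\log_BN)$ time. Return the normalized vector $\pi(\ell)*\lambda(\ell)$.

To update $\ell$, recompute the arrays at the ancestors of $\{\ell\}$, from the bottom up. This takes $O(\log N)$ matrix products and $O(\log N)$ applications of Lemma 1. Then recompute, from the top down, the shortcuts of every block containing one of these ancestors, at a cost of $O(B\tau)$ per block. No step in another block has changed. Since $\log N=O(B\log_BN)$, we obtain:

**Theorem 3:** For every integer $2\le B\le N$, a polytree can be preprocessed in $O((k^{p+1}+\tau)N)$ time and $O(k^{p+1}N)$ space so that

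$$\text{UPDATE takes }O(k^{p+1}\log N+B\tau\log_BN)\text{ time},\qquad\text{QUERY takes }O(k^s\log_BN)\text{ time}.$$

The constants do not depend on $k$, $p$, $B$ or $N$.

The table in Section 1 follows by taking $B=2$ for $p=2$ and $B=k$ for $p\ge3$. For $p=1$ take $B=\lceil k^{\varepsilon/2}\rceil$ and use $M(k)=O(k^{9/4+\varepsilon/2})$.

## 3. Example: A Chain

Consider a Markov chain $X_1\to X_2\to\cdots$ with evidence on each variable. Along its long heavy path, the matrices $A(v)$ are alternately transition matrices and diagonal evidence matrices. A shortcut along this path has form (I). It records the product of the matrices skipped above the target segment and the product of those skipped below it. In this case our structure is the familiar $B$-ary tree for prefix computations.

Now give each $X_{i+1}$ a second parent $Y_i$. A query at $Y_i$ combines a forward vector on $X_i$, a backward vector on $X_{i+1}$, and a three-index table, at a cost of $k^3$. Further side parents add nothing to this cost, because their messages have already been absorbed into $G$.

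The forward and backward vectors cannot be absorbed in the same way, since one update changes them at many positions. This is the source of the exponent 3. In Section 4.3 we nest such chains to show that the cost must be paid $\log_BN$ times.

## 4. Lower Bounds

We consider programs with real registers. An instruction loads a constant, copies or outputs a register, compares two registers, or applies $+,-,\times$ or $\div$ to two registers. The choice of the next instruction, including its addresses, may depend arbitrarily on the shape of the network, the operations and variables named so far, and the outcomes of earlier comparisons.

The tables are in registers at the start, and each update places a new likelihood vector in registers. Memory is unlimited, and any finite amount of preprocessing is free. Answers must be exact. The program has update time $U$ and query time $Q$ if every sequence of $u$ updates and $q$ queries takes at most $uU+qQ$ instructions, so amortization is allowed. The model includes the algorithms of Delcher et al. and of Section 2.

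Throughout this section $k\ge16$ and $d=\lfloor(k-9)/7\rfloor$, so that $d\ge1$ and $d=\Theta(k)$.

### 4.1 Counting Across Time Scales

Fix the shape of a network and a sequence of operations, leaving the numbers unspecified. The tables will depend polynomially on a vector $\theta$ of $m$ parameters. Each update will supply a likelihood vector that is an affine function of its own new variables. All these variables range over a bounded open box.

There are only countably many finite sequences of comparison outcomes, so one of them occurs on a set of positive measure. Fix the corresponding execution. Each value it computes belongs to the field $F$ of rational functions in all the variables. Its outputs agree with the true beliefs on a set of positive measure, and therefore equal them as elements of $F$.

Write $\nabla f\in F^m$ for the gradient of $f$ with respect to $\theta$ alone. For an interval $W$ of the execution, let $V(W)$ be the $F$-span of the gradients of all values read during $W$.

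**Lemma 4:** Let $W$ be an interval of whole operations. Then $V(W)$ contains the gradient of every answer given in $W$. It is closed under differentiation with respect to every evidence variable introduced in $W$.

*Proof.* An answer is read when it is output, which gives the first claim. Constants and likelihoods have gradient zero. By the chain rule, $V(W)$ is therefore spanned by the gradients of those values $f_i$ that are read in $W$ but existed before it. These do not involve a variable $x$ introduced in $W$. Thus, for $c_i\in F$,

$$\partial_x\sum_ic_i\nabla f_i=\sum_i(\partial_xc_i)\nabla f_i\in V(W).\qquad\square$$

One register might serve several time scales at once. The next lemma shows that this gives no saving. It is a linear-algebra version of the conditioning argument for priority encoding transmission (Albanese et al., 1996). The use of nested time intervals follows Pătraşcu and Demaine (2006), and the digit-reversal schedules below are also standard in work on partial sums.

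**Lemma 5:** Let $\mathcal P_1,\dots,\mathcal P_h$ be partitions into intervals of the $T$ instructions executed after preprocessing, each refining the next. Let $\Theta_1,\dots,\Theta_h\subseteq F^m$ be spanned by disjoint sets of coordinate vectors. Then

$$2T\ \ge\ \sum_{j=1}^h\ \sum_{W\in\mathcal P_j}\dim\big(V(W)\cap\Theta_j\big).$$

*Proof.* Let $\mathcal P_0$ be the partition into single instructions. Let $\Pi_j$ set the coordinates of $\Theta_1,\dots,\Theta_j$ to zero, and put $D_j=\sum_{W\in\mathcal P_j}\dim\Pi_jV(W)$. An instruction reads at most two values, so $D_0\le2T$.

For $W\in\mathcal P_j$, the space $V(W)$ is the sum of the spaces of its parts in $\mathcal P_{j-1}$. Moreover, $\Pi_j$ maps $\Pi_{j-1}V(W)$ onto $\Pi_jV(W)$, with a kernel containing $V(W)\cap\Theta_j$. Hence

$$D_{j-1}\ \ge\sum_{W\in\mathcal P_j}\dim\Pi_{j-1}V(W)\ \ge\ D_j+\sum_{W\in\mathcal P_j}\dim\big(V(W)\cap\Theta_j\big).$$

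Summing over $j$ proves the lemma. $\square$

Our hard networks are easiest to describe as weighted trees, so we need to convert back.

**Lemma 6:** Consider a weighted tree with $n>2$ nodes, bounded table entries, and fewer than $k$ values on each edge. Suppose that either

1. $p\ge2$ and all degrees are at most $p+1$; or
2. $p=1$ and each internal table is a sum of fewer than $k$ products of bounded nonnegative functions of one edge each.

Then there is a polytree with $O(n)$ $k$-valued variables and at most $p$ parents per variable, in which each leaf is represented by a variable with the same likelihood vector and belief, padded with zeros.

*Proof.* In case 1, root the tree at a leaf and take the edges as variables. At each internal node $v$, make the lower edges the parents of the upper edge. Use $\gamma\psi_v$ as the conditional probabilities, for a small constant $\gamma>0$, and give the remaining probability to a new value $\bot$. If a parent takes a value not in the weighted tree, the child takes $\bot$. Variables without parents have uniform priors.

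Give likelihood zero to all new values. On the original values, use the leaf's vector at a leaf edge and $\mathbf 1$ elsewhere. The posterior is then proportional to the weight.

In case 2, add a variable at each internal node that names a summand. The weight becomes a product of two-variable tables arranged in a tree. Direct this tree away from a root and treat each table as before. $\square$

The conversion preserves polynomial dependence on $\theta$. We can pad the network to exactly $N$ variables by adding unobserved descendants.

### 4.2 Updates

Let $r=\max(p,2)$ and take a complete $r$-ary tree of height $h$. Attach one more leaf above its root, with vector $\mathbf 1$; this is the leaf we query. The values on an edge are a null value $\varnothing$, $d$ *inputs*, and some *outputs*. There are $d$ outputs if $p\ge2$ and one if $p=1$. The nonzero entries at an internal node $v$ are as follows.

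1. The weight is 1 if all edges are null.
2. The weight is 1 if exactly one lower edge is not null and the upper edge copies it.
3. The weight is a parameter $\theta_v(o;a_1,\dots,a_r)\in(0,1)$ if the lower edges carry inputs $a_1,\dots,a_r$ and the upper edge carries output $o$.

Each internal node has $d^{p+1}$ parameters. For $p=1$, grouping the entries of the third kind by $a_1$ writes the table as a sum of $1+2(d+1)+d<k$ products. So Lemma 6 applies for every $p$.

A bottom leaf $i$ has weight 1 on $\varnothing$, weight $x_i(a)$ on input $a$, and weight 0 on outputs. Initially $x_i=0$. Let $y_u$ be the sum of the $x_i$ over the leaves below $u$. By induction, $\lambda(u)$ equals 1 on $\varnothing$ and $y_u$ on the inputs. Its entry at an output adds up the contributions of rule 3 throughout the subtree. Writing $v_1,\dots,v_r$ for the children of $v$, the answer to a query therefore satisfies

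$$f_o:=\frac{Bel(o)}{Bel(\varnothing)}=\sum_v\ \sum_{a_1,\dots,a_r}\theta_v(o;a_1,\dots,a_r)\,y_{v_1}(a_1)\cdots y_{v_r}(a_r).$$

Choose leaves $i_1,\dots,i_r$ below $v_1,\dots,v_r$ respectively. Since $r\ge2$, the node $v$ is the only one that has these leaves below distinct children. Consequently

$$\frac{\partial^r}{\partial x_{i_1}(a_1)\cdots\partial x_{i_r}(a_r)}\nabla f_o\ =\ \text{the coordinate vector of }\theta_v(o;a_1,\dots,a_r).\tag{1}$$

Perform $n=r^h$ updates, numbered from 0. Update $t$ supplies a new vector $x_i\in(0,1)^d$ at the leaf reached by following the base-$r$ digits of $t$, least significant first. Fix $0\le g\le h$, and make one query after every $r^g$ updates.

For $g<j\le h$, let $\mathcal P_j$ divide the sequence into runs of $r^j$ updates, each run ending with a query. Let $\Theta_j$ correspond to the parameters at depth $j-1$, so that $\dim\Theta_j=r^{j-1}d^{p+1}$.

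Every $W\in\mathcal P_j$ updates a leaf below each node of depth $j$. For the last query in $W$, Lemma 4 and the quotient rule give $\nabla f_o\in V(W)$. Lemma 4 and (1) then give $\Theta_j\subseteq V(W)$. There are $n/r^j$ intervals in $\mathcal P_j$, so Lemma 5 yields

$$U+\frac{Q}{r^g}\ \ge\ \frac{(h-g)\,d^{p+1}}{2r}.\tag{2}$$

Take $r^h=\Theta(N)$ and $g=\lceil(1-\varepsilon)h\rceil$. If $Q\le k^{p+1}N^{1-\varepsilon}$, the second term on the left is $O(k^{p+1})$. This proves:

**Theorem 7:** Fix $p\ge1$ and $0<\varepsilon<1$. For all $k\ge16$ and all sufficiently large $N$, every exact data structure with $Q\le k^{p+1}N^{1-\varepsilon}$ has

$$U=\Omega(k^{p+1}\log N).$$

Inference differs here from partial sums, where a polynomial query time permits constant-time updates.

### 4.3 Queries

Let $B$ be a multiple of 4 and take a complete $B$-ary tree of height $h$. Depths below refer to this tree. Replace each internal node $u$ by a path $u_0,\dots,u_{B-1}$, entered from above at $u_0$. The node $u_c$ has an upper edge, a *side* edge leading to child $c$ of $u$, and a lower edge. Close off the topmost edge, and the last lower edge of each path, with leaves that allow only $\varnothing$.

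The edge values are $\varnothing$ and ${\uparrow}a,\ {\to}a,\ {\downarrow}a$ for *labels* $a\in\{0,\dots,d\}$. At each path node, the following triples (upper, side, lower) have weight 1:

$$\begin{gathered}
(\varnothing,\varnothing,\varnothing),\qquad({\uparrow}a,{\uparrow}a,\varnothing),\qquad({\uparrow}a,\varnothing,{\uparrow}a),\\
(\varnothing,{\uparrow}a,{\to}a),\qquad({\to}a,\varnothing,{\to}a),\qquad({\downarrow}a,{\downarrow}a,\varnothing),\qquad({\downarrow}a,\varnothing,{\downarrow}a).
\end{gathered}$$

The only other nonzero entries at a node $v$ are the *conversions*:

$$({\to}a,{\downarrow}o,{\uparrow}a')\text{ with weight }\theta_v(o\mid a,a')\ \text{ if }p\ge2,$$
$$({\to}a,{\downarrow}o,\varnothing)\text{ with weight }\theta_v(o\mid a)\ \text{ if }p=1.$$

Each $\theta_v$ is a conditional distribution for $o$. Its $d^s$ entries with all labels nonzero are parameters in $(0,1/d)$. The entry $o=0$ takes the remaining probability, and rows with an input label 0 are uniform.

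All degrees are at most three. For $p=1$, grouping the conversions by $a$ writes the table as a sum of $1+6(d+1)+(d+1)<k$ products. So Lemma 6 applies again.

A leaf $i$ of the $B$-ary tree has weight 1 on $\varnothing$ and on each ${\downarrow}o$, weight 0 on each ${\to}a$, and weight $x_i(a)$ on ${\uparrow}a$. Here $x_i$ is a probability vector, initially uniform. An update supplies $x_i(1),\dots,x_i(d)\in(0,1/d)$ as new variables.

We now compute the beliefs, taking $p\ge2$ first. A *pattern* is an assignment of nonzero weight with its labels erased. Think of $\uparrow$ as moving toward the root, and of $\to$ and $\downarrow$ as moving away from it. Each non-null rule of weight 1 passes a label from one incoming edge to one outgoing edge.

A trail of $\uparrow$ and $\to$ edges can begin only at a leaf and end only at a conversion. A trail of $\downarrow$ edges can begin only at a conversion and end only at a leaf. Thus the non-null edges of a pattern form disjoint components, each with two source leaves, one conversion and one destination leaf.

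Summing over the labels of one component gives 1. So every pattern has total weight 1, and

$$Bel_\ell({\downarrow}o)=\sum_{v,i,i'}\kappa(\ell,v,i,i')\sum_{a,a'}\theta_v(o\mid a,a')\,x_i(a)\,x_{i'}(a').$$

Here $\kappa(\ell,v,i,i')$ is the fraction of patterns in which $\ell$ is the destination of a conversion at $v$, fed by $i$ on its upper edge and by $i'$ on its lower edge. It is a constant, independent of $\theta$ and the evidence.

Suppose $i,\ell,i'$ lie below children $c_1<c_2<c_3$ of one node $u$, and put $v=u_{c_2}$. The rules permit the following component. The label from $i$ climbs to $u_{c_1}$ and turns toward $v$. The label from $i'$ climbs to $v$. The converted label descends to $\ell$. Thus $\kappa(\ell,v,i,i')>0$. No other component has these sources and this destination, since the three leaves determine the branch point and the edge by which each source reaches it. For $a,a',o\ge1$ it follows that

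$$\frac{\partial^2}{\partial x_i(a)\,\partial x_{i'}(a')}\nabla Bel_\ell({\downarrow}o)\ =\ \text{a positive multiple of the coordinate vector of }\theta_v(o\mid a,a').\tag{3}$$

For $p=1$, delete $i'$ and $a'$ throughout. A component is now a path from $i$ to $\ell$. Since $\to$ never occupies a side edge, the conversion occurs where this path first descends a side edge. So $v$ is again determined, and (3) holds with a single derivative.

The operations come in $n=B^h$ rounds, each consisting of one update followed by $B$ queries. Define a permutation of the digits by $\sigma(2c)=c$ and $\sigma(2c+1)=c+B/2$. Number both the rounds and the queries from 0.

- If $t$ has base-$B$ digits $t_1,t_2,\dots$, least significant first, then round $t$ updates the leaf with address $\sigma(t_1),\dots,\sigma(t_h)$.
- Query number $q$ goes to the leaf addressed by the $h$ lowest digits of $q$, least significant first.

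For $1\le j\le h$, let $\mathcal P_j$ consist of runs of $4B^{j-1}$ rounds. Let $\Theta_j$ correspond to the parameters on the paths that replace the nodes of depth $j-1$.

Consider $W\in\mathcal P_j$. In its first half, $t_1,\dots,t_{j-1}$ take all values for each of two values $t_j=2c,2c+1$. Hence every node $u$ of depth $j-1$ receives updates below its children $c$ and $c+B/2$. The second half has $2B^j$ consecutive queries, which reach below every node of depth $j$. By Lemma 4 and (3), $V(W)$ contains all $d^s$ coordinate vectors of each $u_{c'}$ with $c<c'<c+B/2$. Therefore

$$\dim\big(V(W)\cap\Theta_j\big)\ \ge\ B^{j-1}(B/2-1)\,d^s\ \ge\ B^jd^s/4.$$

There are $n/(4B^{j-1})$ such intervals. Lemma 5 gives $2n(U+BQ)\ge hnBd^s/16$, that is,

$$U+BQ\ \ge\ hBd^s/32 .$$

The network has at most $CB^h$ variables, for an absolute constant $C$. Given any $2\le B\le N$ with $N$ large, replace $B$ by a multiple of 4 that is within a constant factor of it and at most $N/C$. The largest admissible $h$ is then $\Theta(\log_BN)$. We have proved:

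**Theorem 8:** For all $p\ge1$, $k\ge16$, sufficiently large $N$ and $2\le B\le N$, every exact data structure satisfies

$$U+BQ=\Omega(Bk^s\log_BN).$$

Suppose now that $B\le\sqrt N$ and $U=O(Bk^s\log_BN)$. Replacing $B$ by $cB$ multiplies the right side of Theorem 8 by at least $c/(1+\log_2c)$. For a large constant $c$ it then exceeds $2U$, and so $Q=\Omega(k^s\log_BN)$.

The choices $B=k$ for $p=1$, $B=2$ for $p=2$, and $B=k^{p-1}$ for $p\ge3$ prove the optimality of the query bounds in Section 1. More generally, we can choose $B$ with $Bk^3\log_BN=\Theta(U)$ and compare with Theorem 3.

**Corollary 9:** Fix $p\ge2$, and let $k\ge16$ and $N$ be sufficiently large. There is a constant $C$ such that, for every update budget $Ck^{p+1}\log N\le U\le k^3\sqrt N$, the best possible query time is

$$\Theta\!\left(\frac{k^3\log N}{\log\big(2+U/(k^3\log N)\big)}\right).$$

## 5. Finite Precision

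By (2), exact inference costs time exponential in $p$ once $d\ge2$, however much preprocessing is done. We now show that this depends on exactness.

Let $k$ be fixed and let $b\ge\log_2N$. Suppose that all table entries and likelihoods are multiples of $2^{-b}$ in $[0,1]$. We want each entry of each belief to relative error $2^{-b}$, on a random-access machine that is charged for every bit.

Use the structure of Section 2 without shortcuts, in floating-point arithmetic with $O(b)$-bit mantissas. All nonzero values lie between $2^{-O(Nb)}$ and $2^{O(Nb)}$, so exponents also have $O(b)$ bits.

Suppose that each matrix or vector product, each step, and each evaluation of an $A(v)$ or $G_u$ introduces a factor between $e^{-\eta}$ and $e^{\eta}$ in each entry. These operations are multilinear with nonnegative coefficients, so the logarithmic errors of their arguments at worst add. By induction, the arrays at an index node with $m$ nodes in its subtree have error $O(m\eta)$. Errors do not grow over time, because arrays are always recomputed from those of the children. A query has error $O(\eta N\log N)$, so some $\eta=2^{-O(b)}$ suffices.

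The only expensive task left is Lemma 1 at a conditional probability table. It consists of $O(p)$ sums of the form

$$f=\sum_{z\in\{1,\dots,k\}^m}T(z)\prod_{i=1}^mx_i(z_i),\qquad m<p,$$

where $T$ is a fixed slice of the table. The whole network has $O(N)$ such slices. We evaluate these sums by the modular tabulation method of Kedlaya and Umans (2011). That method needs short integers, whereas our numbers may differ by a factor of $2^{\Theta(Nb)}$. We therefore first dispose of the exponents by bit scaling.

**Discarding small terms.** Prepare separately for each of the at most $2^{km}$ patterns of zeros in the $x_i$. Let $Z$ be the set of $z$ whose terms are nonzero. If $Z$ is empty then $f=0$. Otherwise, after scaling each $x_i$ by a power of two, write its nonzero entries as

$$x_i(a)=y_i(a)\,2^{-e_i(a)},\qquad \tfrac12\le y_i(a)<1,$$

with integers $e_i(a)\ge0$. Put $e(z)=\sum_ie_i(z_i)$ and $e^*=\min_{z\in Z}e(z)$. For an integer $D>m$, define the *profile*

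$$\delta(z)=\min\big(D,\ e(z)-e^*\big),\qquad z\in Z.$$

Some term of $f$ is at least $2^{-b-m-e^*}$. The terms with $\delta(z)=D$ total at most $k^m2^{-D-e^*}$. For a suitable $D=O(p+b)$, dropping them changes $f$ by a relative amount below $\eta/4$.

**Counting profiles.** Encode $z$ by its indicator vector in $\{0,1\}^{km}$, so that $e(z)$ is linear. Choose an affine basis of the set $\{z:\delta(z)<D\}$, consisting of at most $km+1$ of its points. These points and their $\delta$ values determine $e-e^*$ on their affine hull, and $\delta=D$ off that hull. So the number of profiles is at most

$$(k^mD+1)^{km+1}=2^{O(p^2)}b^{O(p)}.$$

If $T$ has no zeros, then $Z$ is a product set. In that case the profile is determined by the numbers $\min(D,\ e_i(a)-\min_{a'}e_i(a'))$, taken over the nonzero positions. There are then at most $(D+1)^{km}$ profiles.

**Finding the profile.** Read the bits of all the exponents together, most significant first. Each stage replaces $e$ by $e'=2e+\beta$, where the $\beta_i(a)$ are bits and hence $0\le\beta(z)\le m$. The new minimum is at most $2e^*+m$.

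If $\delta(z)=D$, then $e'(z)$ exceeds the new minimum by at least $2D-m>D$, so its profile value stays $D$. For every other $z$ we have $e'(z)-2e^*=2\delta(z)+\beta(z)$. Thus the new profile, and the difference between the new minimum and $2e^*$, depend only on $\delta$ and $\beta$.

During preprocessing we enumerate and number the profiles by a search from $\delta=0$, and tabulate these transitions. Afterwards $O(b)$ lookups give $e^*$ and the number of the profile.

**Evaluating the sum.** For a fixed profile it remains to compute

$$\sum_{z:\,\delta(z)<D}T(z)\,2^{-\delta(z)}\prod_iy_i(z_i).$$

After clearing powers of two, this is a fixed integer polynomial in at most $km$ integer mantissas. Its value lies in $[0,2^H)$ for some $H=O(pb)$. By Chebyshev's bound, the primes up to $O(H)$ have product greater than $2^H$. For each such prime $q$, tabulate the polynomial modulo $q$ at all of the at most $q^{km}=(pb)^{O(p)}$ arguments. One lookup per prime, followed by Chinese remaindering, recovers its value.

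Multiplying the number of slices, the number of profiles and the cost of the tables gives:

**Theorem 10:** Fix $k$, and let $b\ge\log_2N$. A polytree with $b$-bit tables and likelihoods can be preprocessed in $N\cdot2^{O(p^2)}b^{O(p)}$ time so that updates and queries take $(pb)^{O(1)}$ time, and every reported probability has relative error at most $2^{-b}$. If the conditional probabilities are all positive, $N\cdot(pb)^{O(p)}$ preprocessing time suffices.

For example, take positive tables, $b=O(\log N)$ and $p=o(\log N/\log\log N)$. Preprocessing then takes $N^{1+o(1)}$ time, and both operations take polylogarithmic time, although a single table may be far too large to read in that time.

## 6. Summary

For polytrees with $p\ge2$, an update can be performed in $O(k^{p+1}\log N)$ time, which is the cost of reading logarithmically many tables. A query needs only arrays with three indices, regardless of the number of parents. For fixed $p$, Theorem 7 and Corollary 9 show that the update time and the trade-off with query time are optimal in exact arithmetic. For causal trees we have reduced the query time by a factor of $\log k$ and shown that the result is optimal.

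Our results do not determine the update time for causal trees, which they place between $k^2\log N$ and $M(k)\log N$. Our lower bounds also require $k\ge16$ and real-valued likelihoods. An extension to observed values alone would need a more restrictive model, since ours allows the finitely many answers to be precomputed. Finally, it would be interesting to know whether the preprocessing in Theorem 10 can be made polynomial in the size of the tables.
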